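# Attack Analysis for Nonlinear Distributed Protocols under Noise: An Internal Model Principle and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resonant signal at one root node destabilizes a linear synchronization protocol, whereas median and trimmed-mean protocols withstand it in noise-free models. We show that arbitrarily weak Gaussian actuator noise removes this protection. We consider identical, marginally stable, discrete-time linear agents under any protocol that uses only relative state information, whether nonlinear, discontinuous, dynamic or randomized. Suppose that the attack-free disagreement and controller states are geometrically ergodic, with bounded fourth moments of the inputs and the disagreement. Then open-loop sinusoids at $F$ of the $r$ root nodes force linear growth of every state. Up to a constant and a logarithmic factor, the rate is at least $\sigma\sqrt F/(r\sqrt\tau)$, where $\sigma$ is the noise level and $\tau$ is the time constant of the protocol. We attain this rate against all resonant actuator attacks when $F<r/2$, $\tau$ exceeds a multiple of the network size, and computation and messages are trusted. Under the same trust and minority conditions, every regular subgeometric convergence rate is compatible with immunity to resonant attacks. Against attackers who observe the closed loop, no ergodic time-invariant protocol with finite mean input is immune, but a non-ergodic one is.

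## 1 Introduction

Many cyber-physical systems, such as vehicle formations and clock networks, are multi-agent systems (MASs) with no leader and no absolute reference. Each agent measures only how it differs from its neighbors. The agents can synchronize because they share an internal model of the common motion [1,2], but their feedback cannot observe that motion. This makes it a natural target for an attacker.

Moghadam and Modares [3] showed that, under the standard linear protocol, one compromised root node destabilizes the whole network by injecting a natural mode of the agents. They named this the internal model principle (IMP) for the attacker and called for protocols that withstand it. A discrete-time version, an adaptive compensator and a trust-based defense followed [4,5]. Linear diffusive coupling is now known to be unable to internally stabilize agents with common unstable dynamics [6], and its agreement trajectories are fragile under network perturbations [7]. These negative results are all linear, and nonlinear protocols appear to escape them. The trimmed-mean algorithm W-MSR keeps intact agents within the range of their initial values, whatever a limited number of compromised agents do [8]. It has been extended to higher-order agents [9], decaying privacy noise [10] and noisy channels [11]. This leaves open whether the principle is a defect of linear design or a limitation of relative feedback itself.

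In this paper, we answer this question for discrete-time agents with Gaussian actuator noise of any level $\sigma>0$. The answer depends on how fast the attack-free protocol forgets its initial state.

| Attack-free protocol (Definition 1) | Open-loop IMP attacks | Informed attacks |
|---|---|---|
| Exponentially stable | One root can always destabilize | One root can always destabilize |
| Stable, with a subexponential rate | Immunity is possible | One root can always destabilize |
| Not stable | Immunity is possible | Immunity is possible |

Here, to destabilize is to force linear growth of every state. Immunity means sublinear growth under bounded actuator attacks on fewer than half of the roots, with trusted computation and messages. For exponentially stable protocols we also find the best achievable growth rate under IMP attacks on $F<r/2$ of the $r$ roots. For a large enough time constant $\tau$ and polynomially bounded gain, it is $\sigma\sqrt F/(r\sqrt\tau)$ up to a constant and a logarithmic factor.

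Several ideas come from other fields. In Byzantine learning it is known that small biases can hide in noise, and that a defense needs history [12,13]. Our sum rule for the root weights is a dynamic form of the normalization of influence functions in robust statistics [14]. We also use perturbation arguments from linear response theory [15], Nummelin splitting [16] and sequential tests of power one [17]. To our knowledge, the obstruction for general protocols, the rate and the thresholds in the table are new.

Section 2 describes the protocols, and Section 3 analyzes attacks on them. Section 4 constructs protocols that meet the resulting limits. Sections 5, 6 and 7 contain a discussion, an example and the conclusion.

## 2 Preliminaries

### 2.1 Graph Theory

The agents $1,\dots,N$ are the nodes of a directed graph, and $\mathcal N_i$ is the set of in-neighbors of node $i$. A root is a node with a directed path to every other node. Let $\mathcal R$ be the set of roots and $r=|\mathcal R|$.

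**Assumption 1.** *The graph contains a spanning tree, and agent 1 is a root.*

The roots form a strongly connected subgraph that no edge enters from outside. Throughout, $|\cdot|$ is the Euclidean norm, $^*$ is the conjugate transpose, and $\pi(g)=\int g\,d\pi$. A vector without an agent index is stacked over all agents.

### 2.2 Distributed Protocols with Relative Information

The agents obey

$$x_i(t+1)=Ax_i(t)+B\big(u_i(t)+v_i(t)\big),\qquad v_i=w_i+f_i, \tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $f_i$ is the attack. The noise vectors $w_i(t)$ are independent with law $N(0,\sigma^2I_m)$, where $\sigma>0$.

**Assumption 2.** *$A$ is diagonalizable over $\mathbb C$, and its set of eigenvalues $E_A$ lies on the unit circle. The pair $(A,B)$ is controllable, and $B$ has full column rank.*

We use coordinates in which $A$ is orthogonal. Fix $\lambda\in E_A$ and a row vector $q$ with $qA=\lambda q$, real if $\lambda$ is real. By controllability, we can scale $q$ so that $b=qB$ has norm one.

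A *protocol* gives each agent an internal state $\zeta_i$ in a standard Borel space, and Borel update rules

$$u_i(t)=h_i(t,I_i(t)),\qquad \zeta_i(t+1)=\chi_i(t,I_i(t),\eta(t)),\qquad I_i=\big(\zeta_i,\,(x_j-x_i,\zeta_j)_{j\in\mathcal N_i}\big). \tag{2}$$

The variables $\eta(t)$ are i.i.d. and independent of $w$. This form covers adaptive gains, trust variables, relayed messages, delays and packet losses. The protocol is *time-invariant* if $h_i$ and $\chi_i$ do not depend on $t$. Initial states are arbitrary and deterministic.

Let $\delta=(x_i-x_1)_{i\ge2}$ be the disagreement and let $\xi=(\delta,\zeta)$. Two properties follow from (1) and (2).

**(P1)** Adding the same signal to every $v_i$ changes neither $\xi$ nor $u$.

**(P2)** The states and inputs of the roots do not depend on $v_j$ for $j\notin\mathcal R$.

### 2.3 Stability of a Protocol

Without attack, $\xi$ is a Markov chain. Denote its transition kernel from time $s$ to time $t$ by $P_{s,t}$, or by $P^{t-s}$ in the time-invariant case.

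**Definition 1.** A protocol is *exponentially stable* with constants $(M,\tau,G)$, where $M,\tau\ge1$, if there are a finite function $V\ge1$ and probability measures $\pi_t$ such that, for all $\xi$ and $s\le t$,

$$\int V\,d\big|P_{s,t}(\xi,\cdot)-\pi_t\big|\le Me^{-(t-s)/\tau}V(\xi),\qquad \pi_t(V)\le M,\qquad |u|+|\delta|\le G\,V(\xi)^{1/4}. \tag{3}$$

A time-invariant protocol is *stable* if, for every $\xi$, $P^t(\xi,\cdot)$ converges in total variation to one law $\pi$, and $\pi(|u|)<\infty$.

For time-invariant protocols, these notions are $V$-uniform ergodicity and aperiodic positive Harris recurrence [18], with moment conditions. They concern only the attack-free chain $\xi$. We will verify (3) with the quantitative Harris theorem.

**Lemma 1.** [19] Let $V\ge1$. Suppose that $P^tV\le K_1V$ for all $t$, that $P^kV\le V/2+K_1$, and that $P^k(\xi,\cdot)\ge\beta\nu$ whenever $V(\xi)\le5K_1$, where $\nu$ is a probability measure and $\beta>0$. Then the first two inequalities in (3) hold with an invariant law $\pi_t=\pi$ and $\tau=Mk$, where $M$ depends only on $K_1$ and $\beta$. ∎

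## 3 Nonlinear Protocols under Attack

In this section, $c$ and $C$ denote positive constants that depend only on $M$.

### 3.1 Attack Modeling and Analysis

An *exosystem attack* is a real deterministic signal

$$f(t)=\sum_{\mu\in E_R}a_\mu\mu^t, \tag{4}$$

where $E_R$ is a finite subset of the unit circle. Following [4,5], it is an *IMP attack* if $E_R\subseteq E_A$. The simplest IMP attacks are the *resonant attacks*

$$f^a(t)=a\lambda^t\quad(\lambda=\pm1,\ a\in\mathbb R^{Nm}),\qquad f^a(t)=2\operatorname{Re}(a\lambda^t)\quad(\lambda\notin\mathbb R,\ a\in\mathbb C^{Nm}). \tag{5}$$

An *informed attack* is bounded by some deterministic constant and may depend on the whole past, on the current noise $w(t)$ and on private randomness. An attack *destabilizes* the network if, almost surely, $\limsup_t|x_i(t)|/t>0$ for every $i$. For comparison, noise alone moves a linear network a distance of order $\sqrt t$.

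The protocol may be discontinuous, so we cannot linearize it. We instead transfer the attack to the law of the noise. For a deterministic, possibly complex, signal $f$, define

$$P^f_{s,t}g(\xi)=E\big[\Lambda\,g(\xi(t))\mid\xi(s)=\xi\big],\qquad \Lambda=\exp\sum_{k=s}^{t-1}\frac{2f(k)^Tw(k)-f(k)^Tf(k)}{2\sigma^2}, \tag{6}$$

where the expectation refers to the attack-free chain. For real $f$, this is the transition operator under attack. For all $f$ we have $E\Lambda=1$, $E|\Lambda|^2=\exp(\sum_k|f(k)|^2/\sigma^2)$ and $P^f_{s,t}=P^f_{s,k}P^f_{k,t}$.

**Lemma 2.** Let the protocol be exponentially stable, and let $W$ be $V^{1/4}$ or $V^{1/2}$. There is $c_0>0$, depending only on $M$, with the following property. If

$$\sup_t|f(t)|\le\varepsilon:=c_0\,\sigma/\sqrt\tau \tag{7}$$

and $|g|\le W$, then

$$|P^f_{s,t}g(\xi)|\le CW(\xi),\qquad |P^f_{s,t}g(\xi)-P^f_{s,t}g(\xi')|\le Ce^{-c(t-s)/\tau}\big(W(\xi)+W(\xi')\big). \tag{8}$$

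**Proof.** Write $\|g\|=\sup|g|/W$ and $[g]=\inf_{z\in\mathbb C}\|g-z\|$. By (3), $P_{s,t}V\le2MV$, so Jensen's inequality gives $P_{s,t}W^2\le2MW^2$.

Let $\ell=\lceil\tau\log(8^4M)\rceil$. The measure $|P_{s,s+\ell}(\xi,\cdot)-\pi_{s+\ell}|$ has mass at most 2 and integrates $V$ to at most $8^{-4}V(\xi)$. By Hölder's inequality, it integrates $W$ to at most $W(\xi)/4$. Hence $[P_{s,s+\ell}g]\le[g]/4$.

Choose $c_0$ so that $E|\Lambda-1|^2\le e^{c_0^2\ell/\tau}-1\le1/(32M)$ whenever $t-s\le\ell$. For such intervals, the Cauchy–Schwarz inequality gives $\|(P^f_{s,t}-P_{s,t})g\|\le\|g\|/4$. Both operators fix constants, and therefore

$$[P^f_{s,s+\ell}g]\le[g]/2,\qquad \|P^f_{s,t}g-g\|\le C[g]\quad(t-s\le\ell).$$

Divide a general interval into blocks of length $\ell$, starting from its right end. Each full block halves the seminorm, which gives the second bound in (8). The $k$th block changes the function by at most $C2^{-k}[g]$ in norm. Summing over $k$ gives the first bound. ∎

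Define

$$Z_T=\frac1T\sum_{t<T}\lambda^{-t}b\big(u_1(t)+f_1(t)\big).$$

**Lemma 3.** Let the protocol be exponentially stable, and let $f$ be real, deterministic and satisfy (7). Then $\sup_tE|\delta(t)|^2<\infty$ and, almost surely, for every $i$,

$$\lambda^{1-T}qx_i(T)/T-EZ_T\to0. \tag{9}$$

**Proof.** By (8), $EV(\xi(t))^{1/2}$ is bounded, and hence so are $E|\delta(t)|^2$ and $E|u(t)|^2$. The Borel–Cantelli lemma gives $\delta(t)/t\to0$, so it suffices to treat $i=1$. By (1),

$$\lambda^{1-T}qx_1(T)=\lambda qx_1(0)+\sum_{t<T}\lambda^{-t}b\big(u_1(t)+v_1(t)\big). \tag{10}$$

The terms $bw_1(t)$ contribute $o(T)$. Apply the second bound in (8) with $W=V^{1/4}$, after conditioning at time $s$. It shows that the covariance of $bu_1(s)$ and $bu_1(t)$ decays exponentially in $t-s$, uniformly in $s$. Thus $\operatorname{Var}Z_T=O(1/T)$, and $Z_T-EZ_T\to0$ almost surely along $T=k^2$. The sum of $|u_1(t)|$ over $k^2\le t<(k+1)^2$ has second moment $O(k^2)$. It is therefore $o(k^2)$ almost surely, which covers the remaining $T$. ∎

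Let $\rho_T(a)$ be the value of $EZ_T$ under the resonant attack $f^a$. We regard it as a function of the real coordinates of $a$.

**Lemma 4.** Let the protocol be exponentially stable. The functions $\rho_T$ extend holomorphically to the complex ball of radius $\varepsilon/2$ in these coordinates, and form a normal family there. Every limit $\rho$ as $T\to\infty$ has the form $\rho(a)=ba_1+U(a)$ with $|U|\le CG$. It does not depend on $a_j$ for $j\notin\mathcal R$, and for small $e$ it satisfies

$$\rho(\mathbf 1_N\otimes e)=\rho(0)+be. \tag{11}$$

**Proof.** For complex coordinates in this ball, $f^a$ is a complex signal satisfying (7). The expression (6) is entire in the coordinates. The first bound in (8) is uniform in time, so Montel's theorem applies.

The terms $f_1(t)$ contribute $ba_1$ in the limit. By the second bound in (8), the contribution $U$ of the inputs is unchanged if the initial state is replaced by one with $V\le M$. Such a state exists because $\pi_0(V)\le M$. The first bound then gives $|U|\le CG$.

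By (P2), $U$ does not depend on the non-root components of $a$. By (P1), $U(\mathbf 1_N\otimes e)=U(0)$. ∎

### 3.2 Internal Model Principle for Nonlinear Protocols

The next theorem shows that the left Laplacian eigenvector, which governs the linear theory, has a counterpart for nonlinear protocols.

**Theorem 1 (Internal model principle).** *Let the protocol be time-invariant and exponentially stable, and let the exosystem attack (4) satisfy (7). Then the disagreement is bounded in mean square, and the drift*

$$\rho=\lim_{t\to\infty}\lambda^{1-t}qx_i(t)/t$$

*exists almost surely. It is deterministic and depends neither on $i$ nor on the initial state. Moreover:*

1. *$\rho=0$ unless $\lambda$ lies in the multiplicative group generated by $E_R$.*
2. *For the resonant attacks (5), $\rho$ is real analytic on $|a|<\varepsilon/2$. There are row vectors $p_j$ such that*
$$\rho(a)=\rho(0)+\sum_{j\in\mathcal R}p_ja_j+O(|a|^2),\qquad \sum_{j\in\mathcal R}p_j=b. \tag{12}$$
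3. *For some root $j$, the resonant attack on $j$ alone with $a_j=\theta b^*$ destabilizes the network for all but finitely many $\theta\in[-\varepsilon/4,\varepsilon/4]$.*

**Proof.** Fix a state $\xi_*$, and let $g=bu_1$, viewed as a function of $\xi$. By time invariance and (6),

$$P^f_{t-k,t}g(\xi_*)=\Psi_k\big(f(t-k),\dots,f(t-1)\big)$$

for a continuous function $\Psi_k$. By (8), this differs from $E[bu_1(t)]$ by $O(e^{-ck/\tau})$, uniformly in $t\ge k$.

Approximate $\Psi_k$ uniformly by polynomials and substitute (4). It follows that $E[bu_1(t)]$ can be approximated arbitrarily well, uniformly for large $t$, by finite sums of sequences $\mu^t$ with constant coefficients. Here $\mu$ ranges over the group generated by $E_R$, and the sums do not depend on the initial state. The average of $\lambda^{-t}\mu^t$ tends to 1 if $\mu=\lambda$ and to 0 otherwise. Hence $EZ_T$ converges, and Lemma 3 gives the first assertions and Part 1.

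Analyticity follows from Lemma 4. Since $f^{\lambda a}(t)=f^a(t+1)$, the same approximation gives $\rho(\lambda a)=\lambda\rho(a)$. If $\lambda$ is not real, the differential of $\rho$ at zero is real linear and commutes with multiplication by $\lambda$, so it is complex linear. In either case it has the form $\sum_jp_ja_j$. By Lemma 4, $p_j=0$ for non-roots, and differentiating (11) gives $\sum_jp_j=b$. This proves Part 2.

By (12), some root has $\operatorname{Re}(p_jb^*)\ge1/r$. The drift in Part 3 is then a nonconstant analytic function of $\theta$, so it has finitely many zeros in the stated interval. ∎

**Remark 1.** For the standard linear protocol, $p_j$ is $b$ times the $j$th entry of the normalized left null vector of the Laplacian, as in [3,4]. A nonlinear design can redistribute these weights, but it cannot change their sum.

A nonlinear design can also shorten the range of amplitudes on which (12) is accurate. The next theorem limits what this can achieve. It allows time-varying protocols.

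**Theorem 2.** *Let the protocol be exponentially stable with constants $(M,\tau,G)$. Let $1\le F\le r$ and*

$$\Delta=\frac{\sigma\sqrt F}{r\sqrt\tau}.$$

*There is a resonant attack on at most $F$ roots, satisfying (7), under which the disagreement is bounded in mean square and, almost surely, for every $i$,*

$$\limsup_{t\to\infty}\frac{|qx_i(t)|}{t}\ge\frac{c\,\Delta}{\log(2+G/\Delta)}. \tag{13}$$

*The statement also holds with $x_i$ replaced by its deviation from the attack-free trajectory.*

**Proof.** Let $\rho$ be a subsequential limit from Lemma 4. Let $\rho'_j$ be its derivative at zero in the direction $a_j=b^*$. By (11), $\sum_{j\in\mathcal R}\rho'_j=1$. Let $\mathcal S$ consist of the $F$ roots with the largest $\operatorname{Re}\rho'_j$.

Let $\varphi(\theta)$ be the value of $\rho$ when $a_j=\theta b^*$ on $\mathcal S$ and $a_j=0$ elsewhere. Then $\operatorname{Re}\varphi'(0)\ge F/r$. With $\theta_0=\varepsilon/(4\sqrt F)$, the function $\varphi$ is holomorphic on $|\theta|<2\theta_0$. It differs there from a linear function by at most $CG$.

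By Cauchy's estimates, the Taylor polynomial $\varphi_k$ of degree $k\ge1$ satisfies $|\varphi-\varphi_k|\le CG2^{-k}$ on $[-\theta_0,\theta_0]$. Bernstein's inequality for polynomials, applied to $\operatorname{Re}\varphi_k$, gives

$$D:=\theta_0F/r\le\theta_0\operatorname{Re}\varphi_k'(0)\le k\max_{[-\theta_0,\theta_0]}|\varphi_k|.$$

Take $k=\lceil2\log_2(4+2CG/D)\rceil$, so that $2^k/k\ge2^{k/2}\ge2CG/D$. Then some real $\theta$ with $|\theta|\le\theta_0$ satisfies

$$|\varphi(\theta)|\ge D/k-CG2^{-k}\ge D/(2k).$$

Since $D=c_0\Delta/4$, applying (9) along the subsequence proves (13). For the last statement, apply the same argument to $\varphi-\varphi(0)$. ∎

### 3.3 Attack Analysis: A Renewal Approach

We now drop every assumption on the rate of convergence, and allow the attacker to observe the system.

**Theorem 3.** *Let the protocol be time-invariant and stable. For every $\epsilon>0$, there is an informed attack on at most one root, with $\sup_t|f(t)|\le\epsilon$, under which the network is destabilized.*

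**Proof.** *Step 1: cycles.* We use the following facts about positive Harris chains ([16], and [18, Theorem 5.2.2 and Chapter 10]). There are an integer $\ell$, a number $\beta>0$, a set $\mathcal C$ with $\pi(\mathcal C)>0$ and a law $\nu$ such that $P^\ell(\xi,\cdot)\ge\beta1_{\mathcal C}(\xi)\nu$. Divide time into blocks of length $\ell$. After an attack-free block from $\xi$ to $\xi'$, declare a *renewal* with probability

$$\beta1_{\mathcal C}(\xi)\,\frac{d\nu}{dP^\ell(\xi,\cdot)}(\xi').$$

Given a renewal and the history before that block, $\xi'$ has law $\nu$. Renewals occur almost surely from every initial state. Starting from $\nu$, the expected sum of a function $g\ge0$ over the initial states of the blocks up to the first renewal is $\pi(g)/(\beta\pi(\mathcal C))$.

The attacker makes these declarations privately. A *cycle* starts at a renewal and ends at the first renewal declared in its second or a later block. The attacker will act only in the first step of a cycle.

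Consider an attack-free cycle of length $L$, with time counted from its start. It ends by the second renewal, so $E\sum_{t<L}(1+|u(t)|+|w(t)|)<\infty$. Put

$$Y=\sum_{t<L}\lambda^{-t}b\big(u_1(t)+v_1(t)\big)+y_0(\lambda^{-L}-1).$$

If $E\lambda^{-L}\ne1$, choose $y_0\in\mathbb C$ so that $EY=0$. Otherwise $\lambda^L=1$ almost surely, and we take $y_0=0$. Assume for now that $EY=0$.

*Step 2: biasing one cycle.* Let $y(v)$ be the mean of $Y$ when the first input $v(0)$ is set to $v$. This function is locally integrable. Choose $e\in\mathbb R^m$ with $|e|\le\epsilon$ and $be\ne0$. By (P1), $y(v+\mathbf 1_N\otimes e)=y(v)+be$ almost everywhere.

Let $e^{(j)}$ equal $e$ at agent $j$ and zero elsewhere. Adding these vectors one at a time shows that, for some $j$, the function $y(v+e^{(j)})-y(v)$ is not almost everywhere zero. Hence there is a bounded Borel set $\mathcal B$ with

$$\bar y:=E\big[\big(y(w+e^{(j)})-y(w)\big)1_{\mathcal B}(w)\big]\ne0.$$

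To *kick* a cycle is to apply $f=e^{(j)}1_{\mathcal B}(w)$ in its first step. A kicked cycle has $EY=\bar y$. Since $\mathcal B$ is bounded, the density of $w+f$ is at most a constant $K_2\ge1$ times that of $w$. The law of a kicked cycle is therefore at most $K_2$ times that of an attack-free cycle.

*Step 3: aligning the kicks.* Let $T_k$ be the start of cycle $k$, let $Y_k$ be its value of $Y$, and let $\phi_k=\lambda^{T_1-T_k}$. Kick cycle $k$ exactly when $\operatorname{Re}\phi_k>1/2$, and let $\iota_k$ be the indicator of this event.

Let $\mathcal F_k$ be generated by $T_k$ and the history up to time $T_k-\ell$. Given $\mathcal F_k$, cycle $k$ has the kicked or the attack-free law, according to $\iota_k$. Also, $Y_k$ is $\mathcal F_{k+2}$-measurable. Thus the variables $\phi_k(Y_k-\bar y\iota_k)$ are martingale differences along the even indices and along the odd indices.

The conditional tails of $|Y_k|$ are at most $K_2$ times those of the integrable variable $|Y|$. The usual proof of the strong law, by truncation at level $k$, therefore applies. It applies to the cycle lengths as well. Almost surely,

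$$\frac1k\sum_{l\le k}\phi_l(Y_l-\bar y\iota_l)\to0,\qquad \limsup_k\frac{T_k}{k}<\infty. \tag{14}$$

The kicks have positive lower density. To see this, let $\Gamma$ be the closed subgroup of the circle generated by the values that $\lambda^{-L}$ takes with positive probability. Every $\phi_k$ lies in $\Gamma$, and finite products of these values are dense in $\Gamma$. By compactness, there are $k_0$ and $p>0$ such that, from every point of $\Gamma$, the attack-free phase walk enters $\{\operatorname{Re}\phi>1/2\}$ within $k_0$ steps with probability at least $p$. Each run of $k_0+1$ cycles thus contains a kick with conditional probability at least $p$, which proves the claim.

Since $|\sum_l\phi_l\iota_l|\ge\frac12\sum_l\iota_l$, (14) gives $\liminf_k|\sum_{l\le k}\phi_lY_l|/k>0$. By (10), with $X(t)=\lambda^{1-t}qx_1(t)$,

$$\sum_{l\le k}\phi_lY_l=\lambda^{T_1}\big(X(T_{k+1})-X(T_1)\big)+y_0(\phi_{k+1}-1).$$

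Hence $\liminf_k|qx_1(T_k)|/T_k>0$. The states $\xi(T_k)$ are i.i.d. with law $\nu$, so $\delta(T_k)$ is bounded along a subsequence. Therefore $\limsup_t|x_i(t)|/t>0$ for every $i$.

Without kicks, the same argument and the integrability of the cycle sums give $qx_1(t)/t\to0$. By (P2), $j$ must be a root.

In the remaining case, $\lambda^L=1$ and $EY\ne0$. Then $\phi_k=1$, and the strong law gives the conclusion with $f=0$. ∎

## 4 Attack Mitigation: An Audit Approach

This section shows how far the results of Section 3 are sharp. As in (1), attacks enter through actuators, while computation and messages are trusted. We write $K$ for constants that depend only on $(A,B)$, and set $d=4(N+n)$.

### 4.1 The Audit Protocol

*Virtual agents.* By controllability, there are matrices $D_k$ with $\sum_{k=0}^{n-1}A^{-k}BD_k=I$. Agent $i$ chooses a virtual input $\hat u_i(t)\in\mathbb R^n$, stores its last $n$ values, and applies $u_i(t)=\sum_{k=0}^{n-1}D_k\hat u_i(t-k)$. Put $H_1=I-BD_0$ and $H_{k+1}=AH_k-BD_k$, so that $H_n=0$. Then $\hat x_i(t)=x_i(t)+\sum_{k=1}^{n-1}H_k\hat u_i(t-k)$ obeys

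$$\hat x_i(t+1)=A\hat x_i(t)+\hat u_i(t)+Bv_i(t). \tag{15}$$

*Following.* Fix a spanning tree rooted at agent 1. Each agent $i\ne1$, with parent $j$, uses $\hat u_i=A(\hat x_j-\hat x_i)$.

*Reporting.* By (15), such an agent can compute $v_j(t)-v_i(t)$ at time $t+1$. The roots forward these differences through shift registers along fixed paths. Agent 1 thus obtains $(v_j(t)-v_1(t))_{j\in\mathcal R}$ at time $t+N$. It then performs step $t$ of a supervisor with state $s(t)$ and output $o(t)$, and sets

$$\hat u_1(t+N)=A^N\big(o(t)-Bv_1(t)\big). \tag{16}$$

Step $t$ uses a coin that was tossed at time $t$ and stored.

*Supervisor.* Let $\bar v$ be the mean of the $v_j$ over the roots, and let $\tilde v=(v_j-\bar v)_{j\in\mathcal R}$. We use bars and tildes in the same way for other vectors. The parameters are a probability $\gamma\in(0,1)$ and thresholds $z_k$.

When the supervisor is *idle*, it outputs $o(t)=B\bar v(t)$. If the coin shows heads, which has probability $\gamma$, an *audit* begins at time $t+1$. An audit that begins at $t_0$ uses the sums

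$$S_j(k)=\sum_{l<k}A^{-l}Bv_j(t_0+l),\qquad \Sigma_\mu(k)=\sum_{l<k}\mu^{-l}\tilde v(t_0+l)\qquad(j\in\mathcal R,\ \mu\in E_A).$$

It outputs

$$o(t_0+k)=A^k\big(\operatorname{med}_jS_j(k+1)-\operatorname{med}_jS_j(k)\big). \tag{17}$$

The median is taken in each coordinate, using the midpoint of the two middle values when $r$ is even. The audit closes, and the supervisor becomes idle, at the first $k\ge1$ with $\max_\mu|\Sigma_\mu(k)|<z_k$.

The supervisor stores only $k$, the $\Sigma_\mu$ and the differences $S_j-S_1$. These suffice for (16), because the median commutes with translations. The protocol is therefore time-invariant and of the form (2).

Let $J(T)=\sum_{t<T}A^{-t}o(t)$, and let $S^w_j$ denote $S_j$ with $w_j$ in place of $v_j$.

**Lemma 5.** The audit protocol has the following properties.

1. The state $s(t)$ is a function of $\xi(t)$. For $t\ge d$, $\xi(t)$ is a fixed function of $s(t-d)$ and of the inputs $v$ and coins in $[t-d,t)$, and
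$$|u(t)|+|\delta(t)|\le KN^2\max_{t-d\le l<t}|v(l)|. \tag{18}$$
2. Under an informed attack, $|x_i(T)|=|J(T)|+O(\sqrt{\log T})$ almost surely.
3. Suppose that fewer than $r/2$ roots are attacked. The first $k$ steps of an audit contribute at most $\sum_{j\in\mathcal R}|S^w_j(k)|$ to $|J|$, plus a constant if the audit was already running at time 0. If some audit never closes, then $J(T)=O(\sqrt{T\log T})$ almost surely.

**Proof.** At time $t$, all data for the earlier supervisor steps are stored or computable from $\xi(t)$. They determine $s(t)$. The scalar median is 1-Lipschitz in the maximum norm, so $|o(t)-Bv_1(t)|\le K|v(t)|$ in every supervisor state.

Consider an agent $i$ at depth $k<N$ in the tree, and let $t\ge2N$. Both $\hat x_i(t)$ and $\hat x_1(t)$ equal $A^k\hat x_1(t-k)$ plus $k$ rotated terms. These terms have the form $Bv_j$ for agent $i$, and $\hat u_1+Bv_1$ for agent 1. This determines and bounds $\hat x_i-\hat x_1$ and $\hat u_i$. After $n$ more steps, it determines the stored values, $u$ and $\delta$. This proves Part 1.

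By (15) and (16), $A^{1-T}\hat x_1(T)$ equals a constant plus $J(T-N)+\sum_{T-N\le t<T}A^{-t}Bv_1(t)$. Since $|v(t)|=O(\sqrt{\log t})$ almost surely, Part 2 follows.

By (17), an audit contributes $A^{-t_0}\operatorname{med}_jS_j(k)$ to $J$. Each coordinate of the median lies between the values of two intact roots, which gives the first bound in Part 3. The second follows from Gaussian tail bounds and the Borel–Cantelli lemma. ∎

**Lemma 6.** Let $z_k$ be nondecreasing and unbounded, with $z_k/k\to\kappa$. Let $\mathsf T\ge0$ be the first time at which the supervisor is idle.

1. Without attack, for every initial supervisor state and all sufficiently large $k$,
$$\Pr(\mathsf T>k)\le n\,2^{rm}\exp\big(-z_k^2/(16k\sigma^2)\big). \tag{19}$$
2. If an IMP attack has $|\tilde a_\mu|>\kappa$ for some $\mu$, then almost surely some audit never closes.

**Proof.** The vector $X=\sum_{l<k}\mu^{-l}\tilde w(l)$ is centered Gaussian in $\mathbb R^{2rm}$, with covariance at most $k\sigma^2I$. Hence $E\exp(|X|^2/(4k\sigma^2))\le2^{rm}$. Once $z_k$ exceeds twice the norms of the initial sums $\Sigma_\mu$, survival for $k$ more steps requires $|X|\ge z_k/2$ for some $\mu$. Markov's inequality gives (19).

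For Part 2, an audit that begins at $t_0$ has

$$\Sigma_\mu(k)=\tilde w(t_0)+k\mu^{t_0}\tilde a_\mu+X_k+O(1).$$

Here $X_k$ collects the later noise, and the bounded term is uniform in $t_0$. The process $X_k$ is independent of $\tilde w(t_0)$, has a law that does not depend on $t_0$, and is $o(k)$ almost surely.

Choose $\vartheta\in(0,1)$ with $(1-\vartheta)|\tilde a_\mu|>\kappa$, and let $H>0$. By symmetry, with probability at least $\frac12\Pr(|\tilde w|\ge H)>0$ we have both $|\tilde w(t_0)|\ge H$ and $\operatorname{Re}(\mu^{t_0}\tilde w(t_0)^T\tilde a_\mu)\ge0$. On this event,

$$|\tilde w(t_0)+k\mu^{t_0}\tilde a_\mu|\ge\max(H,k|\tilde a_\mu|)\ge\vartheta H+(1-\vartheta)k|\tilde a_\mu|.$$

For large $H$, the right side exceeds $z_k+|X_k|+O(1)$ for all $k$ with probability at least $1/2$. Thus each new audit lasts forever with probability bounded away from zero, regardless of the past. Every closed audit is almost surely followed by another, so Part 2 follows. ∎

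### 4.2 Near-Optimal Attenuation

**Theorem 4.** *There is an absolute constant $M_0$ with the following property. For every integer $\tau\ge4(N+n)$, there are two time-invariant protocols, each exponentially stable with constants $(M_0,M_0\tau,K\sigma N^3)$, such that almost surely, for every $i$:*

1. *Under the first protocol and every IMP attack on at most $F$ roots, where $1\le F<r/2$,*
$$\limsup_t|x_i(t)|/t\le K\sigma\sqrt F/(r\sqrt\tau).$$
2. *Under the second protocol and every informed attack on at most $F$ roots, where $1\le F\le r/3$,*
$$\limsup_t|x_i(t)|/t\le K\sigma F/(r\sqrt\tau).$$

*The attack amplitudes and the number of attacked non-roots are arbitrary.*

**Proof.** *Stability of the first protocol.* Take $z_k=6\sigma k/\sqrt\tau$. By (19), the attack-free expectation $V_1(s)=E_se^{\mathsf T/\tau}$ is finite. It does not depend on $\gamma$. Let $s_0$ be the state at the start of an audit. Choose $\gamma$ so that $1/\gamma$ is an integer and

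$$\gamma V_1(s_0)\le\frac1{20\tau},\qquad \gamma\le\frac1{r^4\tau}. \tag{20}$$

During an audit, $PV_1=e^{-1/\tau}V_1$. At the idle state, $V_1=1$ and $PV_1\le1+\gamma V_1(s_0)$. Hence $PV_1\le e^{-1/\tau}V_1+2/\tau$ everywhere, and so $P^tV_1\le e^{-t/\tau}V_1+4$.

Let $Q=(|u|+|\delta|)^4$. By (18), $P^tQ\le Q_0:=K\sigma^4N^{11}$ for $t\ge d$. Put

$$G^4=dQ_0,\qquad V_2=G^{-4}\sum_{t<d}P^tQ,\qquad V=V_1+V_2.$$

The function $V_2$ is finite, because all signals grow at most linearly in the noise. We have $G\le K\sigma N^3$ and $|u|+|\delta|\le GV^{1/4}$. Also, $P^tV_2\le V_2+1$ for all $t$, and $P^tV_2\le1$ for $t\ge d$. Therefore $P^tV\le6V$ and $P^{6\tau}V\le V/2+6$.

If $V(\xi)\le30$, then $\Pr(\mathsf T>5\tau)\le30e^{-5}<1/4$. By (20), the probability of any head in $5\tau$ steps is at most $1/4$. The supervisor is thus idle at time $5\tau$ with probability at least $1/2$. Since $\tau\ge d$, Lemma 5 gives $P^{6\tau}(\xi,\cdot)\ge\nu/2$ for a fixed law $\nu$. Lemma 1 now applies with $K_1=6$ and $\beta=1/2$.

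*Growth under the first protocol.* Let $\kappa=6\sigma/\sqrt\tau$. If $|\tilde a_\mu|>\kappa$ for some $\mu$, Lemmas 5 and 6 give $x_i(t)/t\to0$. Suppose instead that $|\tilde a_\mu|\le\kappa$ for all $\mu$. A vector $a$ indexed by the roots, with at most $F<r/2$ nonzero blocks, satisfies

$$|\bar a|\le\sqrt F|a|/r,\qquad |\tilde a|^2=|a|^2-r|\bar a|^2\ge|a|^2/2.$$

Hence $|\bar f(t)|\le n\sqrt{2F}\kappa/r$. The noise in the idle steps contributes a martingale with increments of bounded variance. The idle steps therefore contribute at most $KT\sigma\sqrt F/(r\sqrt\tau)+o(T)$ to $|J(T)|$.

To bound the audits, divide time into blocks of length $1/\gamma$. Let $n_l$ be the number of heads in block $l$. Let $\Xi_l$ be the maximum, over subintervals $I$ of that block, of

$$\sum_{j\in\mathcal R}\Big|\sum_{t\in I}A^{-t}Bw_j(t)\Big|.$$

The pairs $(n_l,\Xi_l)$ are i.i.d. with independent components. We have $En_l=1$, and $E\Xi_l\le K\sigma r/\sqrt\gamma$ by Doob's inequality. At most $1+n_l$ audits meet block $l$. By Lemma 5, the audits contribute at most a constant plus $\sum_l(1+n_l)\Xi_l$, summed over the blocks that meet $[0,T)$. By the strong law, this is at most $K\sigma r\sqrt\gamma\,T+o(T)$. Together with (20), this proves Part 1.

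*The second protocol.* Remove the idle state and the closing test. After each step, replace the audit by a new one with probability $1/\tau$. Lemma 5 still holds. With probability at least $1/2$, a restart occurs within $5\tau$ steps, and then $s(5\tau)$ does not depend on the initial state. The stability proof therefore applies with $V_1=1$.

Changing $F$ values moves each order statistic by at most $F$ ranks. In each coordinate, both $\operatorname{med}_jS_j$ and $\operatorname{med}_jS_j^w$ thus lie between the order statistics of the $S^w_j$ with ranks $\lceil r/2\rceil-F$ and $\lfloor r/2\rfloor+1+F$.

Let $\Phi$ be the standard normal distribution function, which satisfies $\Phi(1-\Phi)\le K\Phi'$. The $l$th gap in a sample of $r$ standard normal variables has mean

$$\binom rl\int\Phi^l(1-\Phi)^{r-l}dx\le K\binom rl\int_0^1y^{l-1}(1-y)^{r-l-1}dy=\frac{Kr}{l(r-l)}.$$

At most $2F+1$ gaps are involved, all with $r/6\le l\le5r/6$. In an audit of length $k$, the attack therefore changes the median by at most a function of the noise whose mean is at most $K\sigma\sqrt k\,F/r$.

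The audit lengths are i.i.d., independent of the noise, and have mean $\tau$. By the strong law, these changes total at most $KT\sigma F/(r\sqrt\tau)+o(T)$. The terms $A^{-t_0}\operatorname{med}_jS^w_j$ are martingale differences, by symmetry, and have bounded variance. They total $o(T)$. The unfinished audit has length $O(\log T)$ and also contributes $o(T)$. This proves Part 2. ∎

### 4.3 Immunity without Exponential Stability

**Theorem 5.** *Consider attacks on fewer than $r/2$ roots and on any number of non-roots.*

1. *Let $\psi(k)\ge2$ be nondecreasing, with $\log\psi(k)/k$ decreasing to zero. There is a stable time-invariant protocol such that $\psi(t)\|P^t(\xi,\cdot)-\pi\|_{TV}\to0$ for every $\xi$, and $x_i(t)/t\to0$ almost surely under every such IMP attack.*
2. *There is a time-invariant protocol such that $|x_i(t)|=O(\sqrt{t\log t})$ almost surely under every such informed attack.*

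*In both cases, the disagreement is bounded in mean square.*

**Proof.** We use the audit protocol with $\gamma=1/2$. The last statement follows from (18).

For Part 1, take $z_k=4\sigma\sqrt{k\log(k^2\psi(k))}$, so that $\kappa=0$. By (19), $\Pr(\mathsf T>k)=O(1/(k^2\psi(k)))$ from every supervisor state. The function $\psi$ is submultiplicative. Hence, from every state, the expected sum of $\psi(k)$ up to the next visit to the idle state is finite. The idle state is an accessible atom with a self-loop.

By [20, Theorem 2.1], these conditions imply that the supervisor converges in total variation at rate $o(1/\psi(t))$ from every state. Part 1 of Lemma 5 transfers this rate to $\xi$ and gives $\pi(|u|)<\infty$.

If the attack is nonzero at some root, then $\tilde a_\mu\ne0$ for some $\mu$, because another root is intact. Lemmas 5 and 6 give $x_i(t)=O(\sqrt{t\log t})$. Otherwise, the supervisor runs as it does without attack. Its excursions from the idle state are i.i.d., and their sums of $|o(t)|$ are integrable by Wald's identity. Replacing $w$ by $-w$ preserves the length of an excursion and negates its contribution to $J$. These contributions are thus martingale differences, and the strong law gives $J(T)/T\to0$.

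For Part 2, take $z_k=0$. The first audit never closes, and Lemma 5 applies. ∎

## 5 Discussion

### 5.1 Attacks on Root Nodes

Let $\mathcal P_\tau$ be the class of exponentially stable protocols with the constants of Theorem 4. For a protocol and an attack, let $\mathsf g$ be the essential supremum of $\limsup_t|x_1(t)|/t$.

**Corollary 1.** Let $\tau\ge4(N+n)$ be an integer and let $1\le F<r/2$. Then

$$\frac{\sigma\sqrt F}{Kr\sqrt\tau\,\log(N\tau)}\le\inf_{\mathcal P_\tau}\ \sup_f\ \mathsf g\le\frac{K\sigma\sqrt F}{r\sqrt\tau},$$

where $f$ ranges over IMP attacks on at most $F$ agents. For $F=1$, the same bounds hold when $f$ ranges over informed attacks.

**Proof.** Combine Theorems 2 and 4. In this class, $\log(2+G/\Delta)\le K\log(N\tau)$. ∎

For one compromised agent, full observation of the network therefore raises the minimax growth rate by at most a logarithmic factor over that of open-loop sinusoids.

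We next verify exponential stability for familiar protocols. In W-MSR with parameter $k\ge1$ and equal weights, each agent discards the $k$ largest neighbor values above its own and the $k$ smallest below its own, or all of them if there are fewer. It then moves to the mean of its own value and the remaining ones. A graph is $(2k+1)$-*robust* if, of any two disjoint nonempty node sets, one contains a node with at least $2k+1$ in-neighbors outside that set [8].

**Corollary 2.** Let $u=h(\delta)$ be a static protocol with $|h(\delta)|\le K_3(1+|\delta|)$. Suppose that, for some $\vartheta\in(0,1)$ and all inputs $v$,

$$|\delta(t)|\le K_3\vartheta^t|\delta(0)|+K_3\sum_{s<t}\vartheta^{t-s}\big(1+|v(s)|\big). \tag{21}$$

Then the protocol is exponentially stable. In particular, consider single integrators ($A=B=1$) running W-MSR with equal weights on a $(2k+1)$-robust graph. For every $\sigma>0$, a constant bias at one agent makes all agents drift at a speed of at least $c'\sigma$. The constant $c'>0$ depends only on the graph and on $k$.

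**Proof.** Let $V=1+|\delta|^4$. By (21), $P^tV\le K_1\vartheta^{4t}V+K_1$ for some $K_1$. For initial states in a bounded set, the joint density of the first $n$ total inputs $u+w$ is bounded below on every bounded set. By controllability, $P^n(\delta,\cdot)$ then dominates a fixed multiple of Lebesgue measure on the unit ball. After enlarging $K_1$, Lemma 1 applies to a sufficiently large power of $P$.

Each W-MSR step multiplies $x$ by a stochastic matrix with positive diagonal, whose nonzero entries are at least $1/N$. At most $2k$ incoming edges are removed at each node. By robustness, the remaining graph has a root. In any $N^2$ steps, some node is a root at least $N$ times. The set of nodes it has influenced grows at each of these times until it contains all nodes.

The product of these $N^2$ matrices thus has a column with all entries at least $N^{-N^2}$. It contracts $\max_ix_i-\min_ix_i$ by a fixed factor, which gives (21). Finally, W-MSR commutes with positive scaling. Hence $M$, $\tau$ and $G/\sigma$ can be chosen independently of $\sigma$. Apply Theorems 1 and 2 with $F=1$. ∎

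**Remark 2.** If this graph is vertex-transitive, symmetry and (12) give $p_j=1/N$. A small bias then moves W-MSR, to first order, exactly as fast as it moves linear averaging.

**Remark 3.** The condition $F<r/2$ cannot be relaxed. Otherwise, split the roots into two sets of size at most $F$. By (P1) and (P2), a resonant signal on the first set produces the same control inputs at the roots as its negative on the second set. By (10), the two trajectories of agent 1 separate at a rate proportional to the amplitude, for every protocol.

### 5.2 Attacks on Non-Root Nodes

By (P2), no attack on non-roots affects a root. In the setting of Theorem 1, such an attack does not change the drift of any agent. Protecting the roots, as recommended in [3], therefore remains effective against these attacks for nonlinear protocols.

### 5.3 Scope of the Results

The lower bounds require relative information. An agent that measures its own absolute state can compute $v_i$ from (1), and then (P1) can fail.

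The protocols of Section 4 are meant to establish sharpness. They rely on honest relays and on the processor of agent 1. Their guarantees are asymptotic, and the audit probability in (20) may be extremely small.

We do not close the logarithmic gap in Corollary 1. For informed attacks on several agents, a further factor $\sqrt F$ separates our bounds. Continuous-time agents are not treated.

## 6 An Illustrative Example

The following example can be solved without simulation. Consider three single integrators on the complete graph, with $u_i=\operatorname{med}(x_1,x_2,x_3)-x_i$. The median $y$ of the states obeys

$$x_i(t+1)=y(t)+v_i(t),\qquad y(t+1)=y(t)+\operatorname{med}\big(v_1(t),v_2(t),v_3(t)\big).$$

Without noise, no attack on agent 1 can move $y$.

### 6.1 Resonant Attack

With noise, the constant attack $f_1=a$ gives the drift $\rho(a)=E\operatorname{med}(w_1+a,w_2,w_3)$. This function is odd. Its derivative is the probability that agent 1 holds the median:

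$$\rho'(a)=2E\big[\Phi(Z+a/\sigma)\big(1-\Phi(Z+a/\sigma)\big)\big],\qquad Z\sim N(0,1).$$

Hence $\rho'(0)=1/3$, as (12) and symmetry require. As $a\to\infty$, the drift tends to $E\max(w_2,w_3)=\sigma/\sqrt\pi$. The median caps the drift at the noise scale, but every nonzero bias destabilizes the network.

### 6.2 Non-Resonant Attack

The derivative $\rho'$ is a convolution of two even functions that decrease strictly on $[0,\infty)$. Thus $\rho$ is strictly concave on that half-line. For $\theta>0$, the attack $f_1(t)=2\theta\cos(2\pi t/3)$ gives the drift

$$\tfrac13\big(\rho(2\theta)-2\rho(\theta)\big)<0.$$

This attack shares no eigenvalue with the agents and causes no drift under linear averaging. Consequently, the group in Part 1 of Theorem 1 cannot be replaced by $E_R$.

## 7 Conclusion

For discrete-time agents with Gaussian actuator noise, the internal model principle for the attacker holds for every exponentially stable protocol that uses relative information. In the time-invariant case, the roots carry weights with a fixed sum, so a sinusoid at one of them makes the whole network drift. Under the conditions of Corollary 1, the best attenuation of IMP attacks is $\sigma\sqrt F/(r\sqrt\tau)$ up to a constant and a logarithmic factor. With trusted messages and an intact majority of roots, immunity to IMP attacks becomes possible once exponential stability is given up. For time-invariant protocols, immunity to informed attacks requires giving up stability of the protocol as well.

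## References

[1] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12, 1976.

[2] P. Wieland, R. Sepulchre and F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica*, 47, 2011.

[3] R. Moghadam and H. Modares. Attack analysis for distributed control systems: An internal model principle approach. arXiv:1710.03856, 2017.

[4] A. Mustafa and H. Modares. Attack analysis and resilient control design for discrete-time distributed multi-agent systems. arXiv:1801.00870, 2018.

[5] A. Mustafa, R. Moghadam and H. Modares. Resilient synchronization of distributed multi-agent systems under attacks. arXiv:1807.02856, 2018.

[6] G. Barkai, L. Mirkin and D. Zelazo. On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture. arXiv:2210.06149, 2022.

[7] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

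[8] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31(4), 2013.

[9] H. J. LeBlanc and X. Koutsoukos. Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems. *IEEE Transactions on Control of Network Systems*, 5(3), 2018.

[10] D. Fiore and G. Russo. Resilient consensus for multi-agent systems subject to differential privacy requirements. arXiv:1805.08458, 2018.

[11] H. Rezaee, T. Parisini and M. M. Polycarpou. Almost sure resilient consensus under stochastic interaction: Links failure and noisy channels. *IEEE Transactions on Automatic Control*, 66, 2021.

[12] G. Baruch, M. Baruch and Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. *NeurIPS*, 2019.

[13] S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

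[14] F. R. Hampel. The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69, 1974.

[15] M. Hairer and A. J. Majda. A simple framework to justify linear response theory. *Nonlinearity*, 23, 2010.

[16] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[17] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

[18] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[19] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[20] P. Tuominen and R. L. Tweedie. Subgeometric rates of convergence of $f$-ergodic Markov chains. *Advances in Applied Probability*, 26, 1994.
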